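# Generalization Certifies Robustness: The Optimal Certified Radius of Majority Vote Classifiers from the KL Divergence Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PAC-Bayesian bound measures the complexity of a majority vote by the divergence $K=\mathrm{KL}(Q\|P)$ of its posterior from the prior. We prove that the same number certifies adversarial robustness. Take any network whose first layer is fully connected and acts on the normalized input, a Gaussian prior on that layer, and an arbitrary posterior. After Gaussian noise of relative size $\sigma$ is added to that layer, the vote has a certified angular radius of order $\sigma/\sqrt K$. This radius needs no input smoothing and involves no weight norm, depth, width or dimension. For two classes we determine its optimal leading constant, and the worst case is a single neuron. The robustness comes from voting: individual networks drawn from the same posterior can be attacked at angle $O(\sqrt{(K+1)/d})$ in dimension $d$. We also prove a converse. Every rotation-invariant class is represented by such votes, with $K$ polynomial in its margin VC dimension and the inverse margin. Hence, for these classes, ordinary learnability with a margin implies adversarially robust learnability, with no further dependence on the dimension.

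**Keywords:** PAC-Bayes, Majority vote, Weight noise, Generalization, Certified robustness

## 1 Introduction

Generalization and robustness are usually certified by separate tools. PAC-Bayes randomizes the weights of a network and bounds its test error (McAllester, 1999). Randomized smoothing randomizes the input and gives a radius within which the prediction cannot change (Lecuyer et al., 2019; Cohen et al., 2019).

Jin, Yi and Huang (2025) ask how the two guarantees are related for the majority vote. They add Gaussian noise to both the weights and the input, and they propose the spectral norms of the weights as the common cause of generalization and robustness. Their certificate, however, comes entirely from the input noise. The weight noise cancels in its proof, and the spectral norms enter through the choice of a shared noise level. This leaves open whether the quantity that makes a vote generalize also makes it robust.

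We show that it does, for every posterior. The argument has three steps.

1. As the input turns through an angle $\theta$, the *distribution* of the first-layer pre-activation moves by at most $\theta\sqrt{2K}$ in Wasserstein distance. The pre-activation of each individual voter may move much further (Lem. 3.1).
2. Weight noise converts this into a certified radius with an optimal constant (Thm. 3.2), and into a bound on adversarial test error in terms of clean training error (Thm. 3.3). Individual voters have no such guarantee (Thm. 3.4).
3. Conversely, a rotation-invariant class that is learnable with a margin can always be represented by noisy votes of small KL divergence (Thm. 3.5).

The contributions are the following.

- We prove that PAC-Bayesian complexity alone certifies a radius, and we find the best radius it can certify. Applications include ensembles trained by any optimizer and wide convolutional networks (Secs. 3 and 4).
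- We prove that, up to polynomial factors, this complexity measures nothing beyond sample complexity and inverse margin on rotation-invariant problems. This yields a dimension-free reduction from robust learning to ordinary learning (Cor. 3.6).

## 2 Preliminaries

**Basic setting.** Inputs lie on the unit sphere $\mathbb S^{d-1}$, $d\ge3$, and $\angle(x,x')$ denotes the angle between two inputs. The label set $\mathcal Y$ is finite. The training set consists of $m$ independent draws from a distribution $\mathcal D$. A base classifier has the form
$$f_{W,\omega}(x)=F(Wx,\omega).$$
Here $W\in\mathbb R^{h\times d}$ is the first layer, and $\omega\in\mathbb R^q$ holds all other weights and any internal randomness. The *architecture* $F$ is an arbitrary Borel map into $\mathcal Y$. The letters $c_0$ and $C$ denote positive absolute constants.

*Remark 1.* The bias-free ReLU networks of Jin et al. (2025) predict the same label on $x$ and $x/\|x\|$, so they are covered without modification. For them, an angular radius $\theta\le\pi/2$ gives the $\ell_2$ radius $\|x\|\sin\theta$. Other networks must normalize their input. This loses no information if a constant coordinate is appended first.

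**Prior, posterior and weight noise.** Under the prior $P$, the entries of $W$ are independent $\mathcal N(0,1)$, and $\omega$ is independent of $W$ with any law. Thus $W$ is measured in units of its prior standard deviation. The posterior $Q$ is any distribution of $(W,\omega)$, and $K=\mathrm{KL}(Q\|P)$. The weight noise $U$ is an independent $h\times d$ matrix with independent $\mathcal N(0,\sigma^2)$ entries.

**Majority vote classifier.** The vote shares and the vote are
$$p_c(x)=\Pr_{(W,\omega)\sim Q,\;U}\big[F((W+U)x,\omega)=c\big],\qquad \mathcal G(x)=\arg\max_c p_c(x).$$
The Gibbs loss is $\mathcal L(Q)=\mathbb E_{\mathcal D}[1-p_y(x)]$, and $\widehat{\mathcal L}(Q)$ is its training average. The adversarial loss of a classifier $g$ is
$$\mathcal L(g,\theta)=\Pr_{\mathcal D}\big[\exists x':\ \angle(x,x')\le\theta,\ g(x')\ne y\big].$$

**PAC-Bayes.** Write $\mathrm{kl}$ for the divergence between Bernoulli laws and $\Phi$ for the standard normal distribution function.

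**Lemma 2.1** (Maurer, 2004). *Fix $F$, $P$, $\sigma$ and $m\ge8$. With probability at least $1-\delta$, every $Q$ satisfies*
$$\mathrm{kl}\big(\widehat{\mathcal L}(Q)\,\|\,\mathcal L(Q)\big)\le\frac{K+\ln(2\sqrt m/\delta)}{m}.$$

**Margin VC dimension.** Let $\mathcal H$ be a class of maps $\mathbb S^{d-1}\to\{0,1\}$. It is *rotation-invariant* if $g\circ O\in\mathcal H$ for all $g\in\mathcal H$ and all orthogonal $O$. A point $x$ is *$r$-robust* for $g$ if $g$ is constant on $\{x':\angle(x,x')\le r\}$.

Let $V(r)$ be the largest size of a set on which every labeling is realized by some $g\in\mathcal H$ for which all points of the set are $r$-robust. This dimension characterizes ordinary, non-adversarial learning from data with margin $r$ (Alon et al., 2021).

## 3 Main results

### 3.1 Sketch

The central statement, with the confidence term omitted, is the following.

> For every architecture and every posterior, a vote with a constant lead is certified within an angle of order $\sigma/\sqrt K$, and
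> $$\mathcal L(\mathcal G,\theta)\ \lesssim\ \widehat{\mathcal L}(Q)+K\Big(\frac1m+\frac{\theta^2}{\sigma^2}\Big).$$

An attack of angle $\theta$ therefore has the same effect on the bound as reducing the sample size to $\sigma^2/\theta^2$. Up to the angle $\sigma/\sqrt m$, robustness costs only a constant factor.

### 3.2 Elaboration

For a posterior with $\mathbb E\|W\|_F^2<\infty$, define
$$\kappa(Q)=\sup_{x,u\ \mathrm{orthonormal}}\Big(\mathbb E\,\big\|\mathbb E[\,Wu\mid Wx,\omega\,]\big\|^2\Big)^{1/2}.$$
For a point mass, $\kappa(Q)$ is the spectral norm $\|W\|_2$. In general it counts only the part of $Wu$ that can be predicted from what the rest of the network sees. The prior has $\kappa(P)=0$, although its samples have spectral norm of order $\sqrt h+\sqrt d$.

**Lemma 3.1.** *Let $\mathbb E_Q\|W\|_F^2<\infty$, which holds whenever $K<\infty$. Let $\angle(x,x')=\theta$.*

*(a) There is a random triple $(Z,Z',\omega)$ such that $(Z,\omega)$ has the law of $(Wx,\omega)$, $(Z',\omega)$ has the law of $(Wx',\omega)$, and $\mathbb E\|Z-Z'\|^2\le\kappa(Q)^2\theta^2$.*

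*(b) $\kappa(Q)^2\le2K$.*

*(c) The vectors of vote shares satisfy*
$$\mathrm{KL}\big(p(x')\,\|\,p(x)\big)\le\frac{\kappa(Q)^2\theta^2}{2\sigma^2}\le\frac{K\theta^2}{\sigma^2}.$$

**Sketch of proof.** *When $x$ turns towards $u$, the pre-activation has velocity $Wu$. Its law depends only on the conditional mean of this velocity. Under the prior that mean is zero, and shifting a Gaussian mean costs half its squared length in KL divergence. See App. B.1.* □

To state the optimal radius, define for $p\in(\frac12,1)$
$$T(p)=\inf\Big\{\mathbb E(X-Y)^2:\ \mathbb E\,\Phi(X)\ge p,\ \ \mathbb E\,\Phi(Y)\le\tfrac12\Big\}.$$
The infimum is over random pairs in $[-\infty,\infty]$, with $X-Y=0$ whenever $X=Y$. We prove in App. B.2 that
$$\tfrac12\Phi^{-1}(p)^2\ \le\ -\ln\big(4p(1-p)\big)\ \le\ T(p)\ \le\ \Phi^{-1}(p)^2.\tag{1}$$

**Theorem 3.2.** *Let the architecture and the posterior be arbitrary.*

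*(a) Suppose $p_{\mathcal G(x)}(x)\ge p^A\ge p^B\ge\max_{c\ne\mathcal G(x)}p_c(x)$. Then $\mathcal G(x')=\mathcal G(x)$ whenever*
$$\angle(x,x')^2\ <\ \underbrace{-\ln\Big(1-\big(\sqrt{p^A}-\sqrt{p^B}\big)^2\Big)}_{\text{lead of the vote}}\ \cdot\ \underbrace{\frac{\sigma^2}{\mathrm{KL}(Q\|P)}}_{\text{posterior}}.\tag{2}$$

*(b) Suppose $\mathcal Y=\{0,1\}$ and $p_{\mathcal G(x)}(x)\ge p$, where $p\in(\frac12,1)$. Then $\mathcal G(x')=\mathcal G(x)$ whenever*
$$\angle(x,x')<\sigma\sqrt{T(p)/(2K)}.\tag{3}$$

*(c) The radius (3) is asymptotically optimal. Fix $p\in(\frac12,1)$ and $\sigma,\varepsilon>0$. For every sufficiently large $K$, the single neuron $\mathbb 1[\langle w,x\rangle>0]$ has a posterior of divergence at most $K$ and inputs $x,x'$ with*
$$p_1(x)\ge p,\qquad p_1(x')<\tfrac12,\qquad\angle(x,x')=(1+\varepsilon)\,\sigma\sqrt{T(p)/(2K)}.$$

**Sketch of proof.** *Parts (a) and (b) apply Gaussian testing inequalities to the coupling of Lem. 3.1. For (c), a nearly optimal pair $(X,Y)$ is encoded in two coordinates of $w$. See App. B.2.* □

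By (1), the closed-form radius (2) is within a factor $\sqrt2$ of (3) for two classes. Evaluating it requires only an upper bound on $K$ and Monte Carlo estimates of the vote shares.

*Remark 2.* The proofs of (a) and (b) allow $\kappa(Q)^2/2$ in place of $K$. For noise around a fixed network, the radius is then governed by the spectral norm of the first layer alone. That special case is elementary. The content of the theorem is that general posteriors need no bound on the weights.

*Remark 3.* Some weight noise is necessary. Condition the prior of a single neuron on $\langle w,x\rangle>0>\langle w,x'\rangle$, where $\angle(x,x')=\theta$. This costs $K=\ln(2\pi/\theta)$. Without noise, the vote is unanimous at $x$ and unanimously reversed at angle $2\pi e^{-K}$.

We next combine the radius with generalization.

**Theorem 3.3.** *Fix $F$, $P$, $\sigma$ and $m\ge8$. With probability at least $1-\delta$, for all $Q$ and all $\theta\ge0$,*
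$$\mathcal L(\mathcal G,\theta)\le2\left(\sqrt{\widehat{\mathcal L}(Q)}+\sqrt{\frac{K+\ln(2\sqrt m/\delta)}m}+\frac{\theta\sqrt K}{\sigma}\right)^2.$$

**Sketch of proof.** *Passing from the sample to $\mathcal D$ and passing from $x$ to $x'$ are both changes of bounded KL divergence. Their effects on the square root of the loss add. See App. B.3.* □

The right side uses only the clean training loss. No training point has to be attacked or certified.

One might try to explain these results by the robustness of the voters. The next theorem rules this out.

**Theorem 3.4.** *Let $\mathcal Y=\{0,1\}$, with both labels equally likely. Draw $N$ networks independently from the noisy posterior, fix them, and let $g_N$ be their majority vote. For every architecture, posterior and $\theta>0$,*
$$\mathbb E\,\mathcal L(g_N,\theta)\ \ge\ \frac12-\frac{NK+\ln2}{(d-2)\theta^2}.$$

**Sketch of proof.** *By spherical isoperimetry, a prior sample is exponentially unlikely to be robustly correct on two points with opposite labels. A change of measure transfers this to $Q$. See App. B.4.* □

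For example, data separated by a halfspace with constant margin admit accurate posteriors with $K=O(1)$ and $\sigma=1$. For every such posterior, the vote is certified at a constant angle on most inputs. Its voters lose about half the data at an angle of order $d^{-1/2}$. As in randomized smoothing, a small number of voters must therefore be drawn afresh for each query.

We now ask which problems admit a small $K$. Fix $\sigma=1$ and a class $\mathcal H$. Let $K^*(r)$ be the infimum of the numbers $K$ for which some architecture and prior have the following property:

> Every $g\in\mathcal H$ has a posterior of divergence at most $K$ with $p_{g(x)}(x)\ge\frac34$ at every $r$-robust point $x$ of $g$.

Let $\Delta(r)$ be the infimum of the angles between two points that are $r$-robust for the same $g\in\mathcal H$ and have opposite labels. For halfspaces, $\Delta(r)=2r$.

**Theorem 3.5.** *For every rotation-invariant class and every $r\in(0,1]$,*
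$$\max\left\{\frac{V(r)}8,\ \frac1{2\Delta(r)^2}\right\}\ \le\ K^*(r)\ \le\ \frac{C\,(V(r/2)+1)^6}{r^4}.$$

**Sketch of proof.** *The lower bounds follow from Fano's inequality and Lem. 3.1. For the upper bound, rotation invariance lets a learner work from a rounded Gram matrix of its examples. Storing the examples as rows of $W$ supplies their inner products with the test point, at a KL cost independent of $d$. A minimax argument gives one posterior that works at all robust points. See App. B.5.* □

The divergence must thus pay for both sample complexity and inverse margin, and a polynomial in these two quantities is enough. This also gives robustness at angles far larger than $1/\sqrt K$.

**Corollary 3.6.** *Let $\mathcal H$ be rotation-invariant, $\theta>0$ and $r\in(0,1]$. There is a learner with the following guarantee. Suppose that, for some $g\in\mathcal H$, almost every $(x,y)\sim\mathcal D$ has $y=g(x)$ and $x$ is $(\theta+r)$-robust for $g$. From $m$ examples, the learner returns a majority vote with*
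$$\mathbb E\,\mathcal L(\mathcal G,\theta)\le\frac{C\,(V(r/2)+1)^6}{r^4\,m}.$$

**Sketch of proof.** *Update the posterior multiplicatively on each adversarial example found. Thm. 3.5 bounds the number of updates. See App. B.6.* □

## 4 Weight noise in training

The results above apply whenever $K$ can be bounded. For instance, a Gibbs posterior with inverse temperature $\beta$ and an empirical loss in $[0,1]$ has $K\le\beta$. We give two further applications.

The first concerns training from a random initialization. Measure each weight in units of its initial standard deviation, so that the initial vector is $w_0\sim\mathcal N(0,I)$.

**Corollary 4.1.** *Let any training procedure turn $w_0$ into $w$, with $\mathbb E\|w-w_0\|^2\le D^2$. Add $\mathcal N(0,s^2I)$ to $w$, and vote over the initialization, the training randomness and the noise. Then Thm. 3.2(a,b) holds with $\sigma/\sqrt K$ replaced by*
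$$\frac{s^2}{D\sqrt{2+s^2}}.$$

**Sketch of proof.** *Half of the noise converts the distance from initialization into KL divergence. The other half serves as $U$. See App. B.7.* □

No assumption is made on the optimizer, and the network need not be close to its linearization. In comparison, certifying each ensemble member through its spectral norm gives the scale $s/\|W\|_2$. For bounded $D$, this vanishes as the width or the dimension grows.

The second application allows weight sharing. Let $a_0(x)=x$ and
$$a_l(x)=\big(\mathrm{ReLU}\langle w_{l,i},\Pi_{l,j}\,a_{l-1}(x)\rangle\big)_{i,j},\qquad l=1,\dots,n.$$
The index $i$ ranges over at least $k\ge3$ channels. The linear maps $\Pi_{l,j}$ extract patches, and we assume that $\sum_j\Pi_{l,j}^\top\Pi_{l,j}$ is a positive multiple of the identity. This covers stride-one circular convolutions, non-overlapping patches and fully connected layers.

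The filters form $\omega$ and have a standard Gaussian prior. The classifier is $F(Wa_n(x)/\|a_n(x)\|,\omega)$, with a fixed unit vector used when $a_n(x)=0$. Only the top layer $W$ receives noise.

**Theorem 4.2.** *For every posterior, every label $c$ and all inputs $x\ne0$ and $x'$,*
$$|p_c(x)-p_c(x')|\le\frac{4\sqrt K}{\sigma}\cdot\frac{\|x-x'\|}{\|x\|}+\frac{Cn^2\,(K+\ln 4n)}{k}.$$

**Sketch of proof.** *Under the prior, the relative distance of a fixed pair of inputs grows by at most a constant factor, except with exponentially small probability. We transfer this to $Q$ and apply Lem. 3.1 conditionally on the filters. See App. B.8.* □

When $k$ is a large multiple of $n^2(K+\ln4n)$, the relative radius is again of order $\sigma/\sqrt K$, with no product of spectral norms.

## 5 Conclusion

For a majority vote with weight noise, the KL divergence controls both the generalization gap and the certified radius. The radius we obtain is the best possible from this information, and it does not come from robust voters. On rotation-invariant problems, a small divergence is available whenever the sample complexity and the inverse margin are small.

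The radius is small when $K$ is large, and we have not evaluated it experimentally. The convolutional result requires many channels. The exponents in Thm. 3.5 are not claimed to be optimal, and the architecture constructed there need not be efficiently computable.

## Appendix A. Discussion of related work

**PAC-Bayes and robustness.** The closest work is Jin et al. (2025), which builds on Neyshabur et al. (2018). Its radius is set by an input noise level that decreases with depth, width, dimension and spectral norms. We do not use its perturbation analysis. The last lemma of its App. B.2 omits a term, since at zero weight perturbation it would make the network insensitive to input noise.

Viallard et al. (2021), Xiao et al. (2023) and Mustafa et al. (2024) bound adversarial risks by empirical adversarial or certified risks. Thm. 3.3 uses the clean risk. Priors centered at the initialization, which underlie Cor. 4.1, appear in Dziugaite and Roy (2017). Recent work derandomizes PAC-Bayesian risk bounds (Lemire Paquin et al., 2026; Bastian et al., 2026). Thm. 3.4 shows that robustness does not survive derandomization by a small fixed sample of voters.

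**Certification by noise.** The first factor of (2) is the KL certificate of Dvijotham et al. (2020), also used by Jin et al. Noise in hidden layers is certified by Lecuyer et al. (2019) and Pinot et al. (2019) through the sensitivity of the preceding layers. Ma and Ying (2021) and Petzka et al. (2021) exchange input or feature perturbations for weight perturbations, at the cost of a weight norm. Kumar et al. (2023) use smoothing to control Wasserstein shifts of the data. Robustness of Bayesian networks has been studied in an overparameterized limit (Carbone et al., 2020) and by bound propagation (Wicker et al., 2020). We know of no earlier certified radius that depends on an arbitrary posterior only through its KL divergence.

**Ideas used in the proofs.** Replacing a velocity by its conditional mean is the classical mimicking idea (Gyöngy, 1986). Adversarial examples for untrained networks are well known (Bartlett et al., 2021), and Daniely (2025) derives them from rotation invariance and isoperimetry. Thm. 3.4 extends that line of argument to posteriors. The minimax step in Thm. 3.5 is similar to the one in Feldman and Xiao (2015). The passage from Thm. 3.5 to Cor. 3.6 combines weighted majority (Littlestone and Warmuth, 1994) with the online-to-robust reduction of Montasser et al. (2021).

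**Learnability.** Livni and Moran (2020) show that PAC-Bayes cannot certify every learnable class. Thm. 3.5 shows that a margin and rotation invariance together remove this obstacle. The general robust learning bound of Montasser et al. (2019) involves the VC dimension and its dual. The tolerant bound of Ashtiani et al. (2023) involves the product of the VC dimension and $d$. Ahmadi et al. (2024) treat smoothed perturbations through the VC dimension and a finite family of representative distributions. Under rotation invariance, Cor. 3.6 needs only the margin dimension, which can stay bounded as $d$ and the ordinary VC dimension grow.

## Appendix B. Proofs

We use data processing, joint convexity and the chain rule for KL divergence, together with the standard inequalities
$$\mathbb E_Q\,\psi\le\mathrm{KL}(Q\|P)+\ln\mathbb E_P\,e^\psi,\tag{4}$$
$$\sum_c(\sqrt{p_c}-\sqrt{p'_c})^2\le\mathrm{KL}(p'\|p),\qquad|p_c-p'_c|\le\sqrt{\mathrm{KL}(p'\|p)/2}.\tag{5}$$
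If $P(E)\le e^{-t}$ with $t>0$, then (4) with $\psi=t\mathbb 1_E$ gives
$$Q(E)\le\big(\mathrm{KL}(Q\|P)+\ln2\big)/t.\tag{6}$$

### B.1 Proof for Lem. 3.1

Taking $\psi=\|W\|_F^2/4$ in (4) shows that $K<\infty$ implies a finite second moment.

We use the superposition principle (Ambrosio et al., 2008, Thm. 8.2.1) in the following form. Let $(\mu_\alpha)_{\alpha\in[0,\theta]}$ be a weakly continuous curve of probability measures on a Euclidean space. Suppose it solves $\partial_\alpha\mu_\alpha+\nabla\cdot(v_\alpha\mu_\alpha)=0$ in the distributional sense, for a Borel field with $\int_0^\theta\!\int\|v_\alpha\|^2d\mu_\alpha\,d\alpha<\infty$. Then there is a random absolutely continuous path $\gamma$ with $\gamma_\alpha\sim\mu_\alpha$ for all $\alpha$ and $\dot\gamma_\alpha=v_\alpha(\gamma_\alpha)$ almost everywhere.

**(a)** Choose a unit vector $u\perp x$ with $x'=x\cos\theta+u\sin\theta$, and put
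$$x_\alpha=x\cos\alpha+u\sin\alpha,\qquad u_\alpha=-x\sin\alpha+u\cos\alpha.$$
These two vectors are orthonormal, and $\dot x_\alpha=u_\alpha$. Let $\mu_\alpha$ be the law of $(Wx_\alpha,\omega)$, and let
$$b_\alpha(Wx_\alpha,\omega)=\mathbb E[\,Wu_\alpha\mid Wx_\alpha,\omega\,].$$
A jointly Borel version, valid for almost every $\alpha$, is obtained by treating $\alpha$ as an independent uniform variable. For smooth compactly supported $\psi$,
$$\frac{d}{d\alpha}\mathbb E\,\psi(Wx_\alpha,\omega)=\mathbb E\big\langle\nabla_z\psi(Wx_\alpha,\omega),Wu_\alpha\big\rangle=\int\langle\nabla_z\psi,b_\alpha\rangle\,d\mu_\alpha.$$
So $\mu_\alpha$ solves the continuity equation with field $(b_\alpha,0)$, and $\int\|b_\alpha\|^2d\mu_\alpha\le\kappa(Q)^2$.

The $\omega$-component of the resulting path is constant. Call the endpoints of the path $(Z,\omega)$ and $(Z',\omega)$. By Cauchy–Schwarz,
$$\mathbb E\|Z-Z'\|^2\le\theta\int_0^\theta\!\!\int\|b_\alpha\|^2d\mu_\alpha\,d\alpha\le\kappa(Q)^2\theta^2.$$

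**(b)** Fix orthonormal $x,u$. Let $b=b(Wx,\omega)$ be a finite Borel version of $\mathbb E_Q[Wu\mid Wx,\omega]$, and set
$$\psi=\langle b,Wu\rangle-\tfrac12\|b\|^2.$$
Under $P$, the vector $Wu$ is standard Gaussian and independent of $(Wx,\omega)$. Hence $\mathbb E_Pe^\psi=1$. Under $Q$, we have $\mathbb E_Q\psi=\frac12\mathbb E_Q\|b\|^2$. Now (4) gives $\mathbb E_Q\|b\|^2\le2K$.

**(c)** Both $Ux$ and $Ux'$ have law $\mathcal N(0,\sigma^2I)$. Given $(Z,Z',\omega)$, the divergence of $\mathcal N(Z',\sigma^2I)$ from $\mathcal N(Z,\sigma^2I)$ is $\|Z-Z'\|^2/(2\sigma^2)$. Apply $F(\cdot,\omega)$, average using joint convexity, and use (a) and (b). □

### B.2 Proof for Thm. 3.2 and (1)

**(a)** Let $A=\mathcal G(x)$ and suppose $B=\mathcal G(x')\ne A$. Then $p_B(x')\ge p_A(x')$. Apply (4) to the vote shares with $\psi=t(\mathbb 1_B-\mathbb 1_A)$, $t\ge0$:
$$\mathrm{KL}(p(x')\|p(x))\ge-\ln\big(1+p^B(e^t-1)-p^A(1-e^{-t})\big).$$
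Choose $e^t=\sqrt{p^A/p^B}$, or let $t\to\infty$ if $p^B=0$. The right side becomes $-\ln(1-(\sqrt{p^A}-\sqrt{p^B})^2)$. Together with Lem. 3.1(c), this contradicts (2).

**(b)** Let $A=\mathcal G(x)$ and
$$\pi_\omega(z)=\Pr_{\xi\sim\mathcal N(0,\sigma^2I)}[F(z+\xi,\omega)=A].$$
By the Gaussian Neyman–Pearson lemma, $\Phi^{-1}\circ\pi_\omega$ is either $(1/\sigma)$-Lipschitz or identically equal to $+\infty$ or $-\infty$ (Cohen et al., 2019; Salman et al., 2019).

Take the coupling of Lem. 3.1 and put $X=\Phi^{-1}(\pi_\omega(Z))$ and $Y=\Phi^{-1}(\pi_\omega(Z'))$. If $\mathcal G(x')\ne A$, then $\mathbb E\Phi(X)\ge p$ and $\mathbb E\Phi(Y)\le\frac12$. Therefore
$$T(p)\le\mathbb E(X-Y)^2\le2K\angle(x,x')^2/\sigma^2,$$
which contradicts (3).

**Inequalities (1).** The constant pair $X=\Phi^{-1}(p)$, $Y=0$ gives the upper bound.

For any feasible pair, threshold $\mathcal N(X,1)$ and $\mathcal N(Y,1)$ at zero. Data processing and convexity give
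$$\tfrac12\mathbb E(X-Y)^2\ge\mathrm{kl}\big(\mathbb E\Phi(Y)\,\|\,\mathbb E\Phi(X)\big)\ge\mathrm{kl}(\tfrac12\|p)=-\tfrac12\ln\big(4p(1-p)\big).$$

Finally, let $t=\Phi^{-1}(p)$. The number $4p(1-p)$ is the planar Gaussian measure of the complement of $[-t,t]^2$. This square contains the disc of radius $t$, so $4p(1-p)\le e^{-t^2/2}$.

**(c)** By (1), $T=T(p)>0$. Take a feasible pair of cost less than $(1+\varepsilon)T$. It is finite with positive probability, since otherwise $X=Y$ almost surely. Increasing $X$ and decreasing $Y$ slightly therefore makes both constraints strict. Truncation and rounding then give a finitely supported real pair with
$$\mathbb E\Phi(X)>p,\qquad\mathbb E\Phi(Y)<\tfrac12,\qquad\mathbb E(X-Y)^2\le(1+\varepsilon)T.$$
Let $G_1,G_2$ be independent standard normals. Fix $\tau>0$ so small that both strict inequalities remain true after $\tau G_1/\sigma$ is added to $X$ and to $Y$.

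Set $\theta=(1+\varepsilon)\sigma\sqrt{T/(2K)}$, $x=e_1$ and $x'=e_1\cos\theta+e_2\sin\theta$. Define $Q$ by
$$w_1=\sigma X+\tau G_1,\qquad w_2=\sigma(Y-X)/\theta+G_2,$$
with the other coordinates drawn from the prior. By convexity,
$$\mathrm{KL}(Q\|P)\le\frac{\sigma^2\,\mathbb E(X-Y)^2}{2\theta^2}+\frac{\sigma^2\mathbb EX^2+\tau^2-1-\ln\tau^2}{2}.$$
The first term is at most $K/(1+\varepsilon)$, and the second does not depend on $K$. So the sum is at most $K$ for large $K$.

We have $p_1(x)=\mathbb E\Phi(X+\tau G_1/\sigma)>p$. As $K\to\infty$, the angle $\theta$ tends to zero and $\langle w,x'\rangle\to\sigma Y+\tau G_1$. By dominated convergence, $p_1(x')\to\mathbb E\Phi(Y+\tau G_1/\sigma)<\frac12$. □

### B.3 Proof for Thm. 3.3

Put $e(x,y)=1-p_y(x)$. By Lem. 3.1(c), data processing and (5),
$$\sqrt{e(x',y)}\le\sqrt{e(x,y)}+\theta\sqrt K/\sigma\qquad\text{whenever }\angle(x,x')\le\theta.$$
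If $\mathcal G(x')\ne y$, then $e(x',y)\ge\frac12$. The inequalities of Markov and Minkowski give
$$\mathcal L(\mathcal G,\theta)\le2\,\mathbb E\big(\sqrt{e(x,y)}+\theta\sqrt K/\sigma\big)^2\le2\big(\sqrt{\mathcal L(Q)}+\theta\sqrt K/\sigma\big)^2.$$
On the event of Lem. 2.1, inequality (5) also gives
$$\sqrt{\mathcal L(Q)}\le\sqrt{\widehat{\mathcal L}(Q)}+\sqrt{\big(K+\ln(2\sqrt m/\delta)\big)/m}.$$
Substituting this proves the theorem. □

### B.4 Proof for Thm. 3.4

We use Lévy's inequality (Milman and Schechtman, 1986). If $A\subset\mathbb S^{d-1}$ has uniform measure at least $\frac12$, then the points at angular distance at least $\theta$ from $A$ have measure at most $e^{-t}$, where $t=(d-2)\theta^2/2$.

Fix inputs $x_0,x_1$. Let $E$ be the event that, for both $c=0$ and $c=1$, the point $x_c$ is $\theta$-robust for $g_N$ with label $c$.

First draw the networks from the noisy prior. Then $g_N$ has the same law as $g_N\circ O$, where $O$ is an independent Haar orthogonal matrix. Given $g_N$, some label $c$ occupies at least half of the sphere. For $g_N\circ O$ to satisfy $E$, the uniform point $Ox_{1-c}$ must be at distance at least $\theta$ from that region. Hence $E$ has probability at most $e^{-t}$.

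The divergence between $N$ noisy posterior draws and $N$ noisy prior draws is at most $NK$. By (6), the posterior probability of $E$ is at most $(NK+\ln2)/t$.

Let $a_c$ be the robust accuracy of $g_N$ on class $c$. Average the last bound over independent $x_0,x_1$ from the two classes. This gives $\mathbb E[a_0a_1]\le(NK+\ln2)/t$. Since $a_0+a_1\le1+a_0a_1$,
$$1-\mathbb E\,\mathcal L(g_N,\theta)=\tfrac12\mathbb E[a_0+a_1]\le\frac12+\frac{NK+\ln2}{2t}.\qquad\square$$

### B.5 Proof for Thm. 3.5

**Lower bounds.** Let $K$ be admissible in the definition of $K^*(r)$.

Take a robustly shattered set of size $V(r)$ and a uniformly random labeling $b$. Draw $(W,\omega)$ from the posterior of a classifier that realizes $b$. Then $I(b;W,\omega)\le K$. Each of the independent bits of $b$ can be predicted from $(W,\omega)$ with error at most $\frac14$. Fano's inequality gives $K\ge V(r)\,\mathrm{kl}(\frac14\|\frac12)\ge V(r)/8$.

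For two oppositely labeled robust points at angle $\theta$, Lem. 3.1(c) gives $K\theta^2\ge\mathrm{kl}(\frac14\|\frac34)>\frac12$.

**Upper bound.** We use two published results.

- *One-inclusion prediction* (Haussler et al., 1994). Let $L\subset\{0,1\}^n$ have VC dimension at most $V$. There is a rule that predicts each coordinate from the other $n-1$ and errs on at most $V$ coordinates of any member of $L$.
- *Powers–Størmer inequality* (Powers and Størmer, 1970). Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$, where $\|\cdot\|_*$ is the nuclear norm.

Set
$$V=V(r/2),\qquad n=10(V+1),\qquad\eta=\frac{r^2}{20n^{3/2}},\qquad\lambda=\frac{15n}\eta.$$
For an offset $t\in[0,\eta)$, write $[a]_t=\lfloor(a+t)/\eta\rfloor$. The *code* of unit vectors $x_1,\dots,x_n$ at offset $t$ is the array $\Gamma=([\langle x_i,x_j\rangle]_t)_{i\ne j}$. Only finitely many codes occur.

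*Step 1: a code determines a configuration up to a small error and a rotation.* Let $X,X'\in\mathbb R^{d\times n}$ have unit columns and the same code, possibly at different offsets. Their Gram matrices $A,B$ differ by at most $2\eta$ in each entry. Polar decomposition gives
$$\max_O\operatorname{tr}(X^\top OX')=\|X'X^\top\|_*=\|B^{1/2}A^{1/2}\|_*\ge\operatorname{tr}(B^{1/2}A^{1/2}).$$
Hence some orthogonal $O$ satisfies
$$\|X-OX'\|_F^2\le\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*\le2n^{3/2}\eta=r^2/10.$$
An angle is at most $\pi/2$ times its chord, and $\pi^2<10$. Thus $\angle(x_i,Ox'_i)\le r/2$ for every $i$.

*Step 2: each code admits few labelings.* Let $L(\Gamma)$ consist of all vectors $(g(x_1),\dots,g(x_n))$ such that $g\in\mathcal H$, every $x_i$ is $r$-robust for $g$, and the configuration has code $\Gamma$ at some offset.

Fix one configuration $X'$ with code $\Gamma$. For each such $g$ and $X$, take $O$ from Step 1. Then $g\circ O\in\mathcal H$ gives $x'_i$ the label $g(x_i)$, and $x'_i$ is $(r/2)$-robust for it. Therefore $L(\Gamma)$ has VC dimension at most $V$. Fix a one-inclusion rule for each $L(\Gamma)$.

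*Step 3: the architecture and the posteriors.* The first layer has $n-1$ rows. The vector $\omega$ contains a position $J\in\{1,\dots,n\}$, an offset $t$, and a record consisting of the code and the labels of $n-1$ points. Under the prior, these three components are independent and uniform.

On a pre-activation $z$, the map $F$ inserts the numbers $[z_j/\lambda]_t$ into the recorded code as a new row and column in position $J$. It then predicts label $J$ using the rule for the resulting array. If that rule is undefined, it outputs $0$. Neither $F$ nor the prior depends on the target $g$.

Fix $g\in\mathcal H$ and a list $S=(x_1,\dots,x_{n-1})$ of its $r$-robust points. Define $Q_S$ as follows:

- $(J,t)$ is uniform.
- The record is the code of $S$ at offset $t$, together with the labels given by $g$.
- Independently, row $j$ of $W$ has law $\mathcal N(\lambda x_j,I)$.

Each code entry takes at most $2/\eta+3$ values, so
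$$\mathrm{KL}(Q_S\|P)\le\frac{n\lambda^2}2+n^2\ln\Big(\frac2\eta+3\Big)+n\ln2=:K_0\le\frac{C(V+1)^6}{r^4}.$$

*Step 4: small error under each distribution.* Let $\mu$ be a finitely supported distribution on the $r$-robust points of $g$. Draw $S\sim\mu^{n-1}$ and $x\sim\mu$.

With weight noise included, $z_j/\lambda=\langle x_j,x\rangle+\xi_j$, where $\xi_j\sim\mathcal N(0,2/\lambda^2)$ is independent of $t$. Given $\xi_j$, the rounded value changes with probability at most $|\xi_j|/\eta$. So the probability that any entry is rounded incorrectly is at most $\sqrt2\,n/(\lambda\eta)<\frac1{10}$.

The list obtained by inserting $x$ in position $J$ has law $\mu^n$ and is independent of $(J,t)$. Its label vector belongs to $L(\Gamma)$, where $\Gamma$ is its exact code. The rule applied to this exact code therefore errs with probability at most $V/n<\frac1{10}$.

The mixture $\mathbb E_SQ_S$ thus has Gibbs error at most $\frac15$ under $\mu$. By convexity, its divergence is at most $K_0$.

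*Step 5: one posterior for all points.* Choose a finite subset $\mathcal M$ of the $r$-robust points such that each $r$-robust point is within angle $\min\{r,\,0.01/\sqrt{K_0}\}$ of $\mathcal M$. The set of error vectors
$$\big\{(1-p_{g(x)}(x))_{x\in\mathcal M}:\ \mathrm{KL}(Q\|P)\le K_0\big\}$$
is bounded and convex. By Step 4 and the finite-dimensional minimax theorem, its closure contains a vector with all entries at most $\frac15$. So some posterior has error at most $0.21$ everywhere on $\mathcal M$.

Every $r$-robust point has the same label as its neighbor in $\mathcal M$. By Lem. 3.1(c) and (5), its error exceeds that of the neighbor by at most $0.01$. Its error is therefore below $\frac14$, and $K_0$ is admissible. □

### B.6 Proof for Cor. 3.6

Use the architecture, the prior and the number $K_0$ from App. B.5. Let $Q_g$ be the posterior constructed there for the target $g$. For $w=(W,\omega)$, let $\ell(w;x,y)\in[0,1]$ be the error probability over the weight noise.

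Start from $Q_1=P$ and process the examples in order. At $(x_i,y_i)$, let $\tilde x_i$ minimize the current share of $y_i$ within angle $\theta$ of $x_i$. The share is continuous by Lem. 3.1, so we may take the lexicographically first minimizer. If this share is at most $\frac12$, update by
$$dQ_{i+1}\propto e^{-\ell(w;\tilde x_i,y_i)}\,dQ_i.$$
Otherwise put $Q_{i+1}=Q_i$.

Suppose there are $M$ updates in total. Let $\Lambda=\mathbb E_P\exp(-\sum_i\ell(w;\tilde x_i,y_i))$, where the sum runs over the update rounds. Since $e^{-\ell}\le1-(1-e^{-1})\ell$, each update multiplies the normalizing constant by at most $(1+e^{-1})/2<e^{-3/8}$. Hence $\ln\Lambda\le-3M/8$.

Every $\tilde x_i$ is $r$-robust for $g$ with label $y_i$. So (4) applied to $Q_g$ gives $\ln\Lambda\ge-M/4-K_0$. It follows that $M\le8K_0$.

Let $\mathcal G_i$ be the vote of $Q_i$. It is independent of the $i$-th example, so an update occurs in round $i$ with probability at least $\mathbb E\,\mathcal L(\mathcal G_i,\theta)$. Return $\mathcal G_i$ for a uniformly random $i\le m$. Its expected adversarial loss is at most $8K_0/m$. □

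### B.7 Proof for Cor. 4.1

Write the noise as $\xi_1+\xi_2$, with independent summands of law $\mathcal N(0,\frac{s^2}2I)$. Let $Q$ be the law of $w+\xi_1$. Let $P=\mathcal N(0,(1+\frac{s^2}2)I)$, which is the law of $w_0+\xi_1$. Conditioning on $(w_0,w)$ and using joint convexity gives $K\le D^2/s^2$.

The first-layer part of $\xi_2$ serves as $U$. Its remaining coordinates are appended to $\omega$, with the same independent law under $Q$ and $P$. Rescaling the first layer to unit prior variance gives $\sigma^2=s^2/(2+s^2)$. Hence $\sigma/\sqrt K\ge s^2/(D\sqrt{2+s^2})$. □

### B.8 Proof for Thm. 4.2

By homogeneity we may assume $\sum_j\Pi_{l,j}^\top\Pi_{l,j}=I$. Work first under the prior, and condition on $a=a_{l-1}(x)\ne0$ and $a'=a_{l-1}(x')$. For one filter $w$ of layer $l$, define
$$\xi=\frac{2\sum_j\langle w,\Pi_{l,j}a\rangle_+^2}{\|a\|^2},\qquad\zeta=\frac{2\sum_j\big(\langle w,\Pi_{l,j}a\rangle_+-\langle w,\Pi_{l,j}a'\rangle_+\big)^2}{\|a-a'\|^2},$$
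with $\zeta=0$ if $a=a'$.

The symmetry $w\mapsto-w$ gives $\mathbb E\xi=1$. It also gives $\mathbb E\zeta\le1$, because $(s_+-t_+)^2+(s_--t_-)^2\le(s-t)^2$. Each of $\xi,\zeta$ is at most twice a convex combination of squared standard normals. By Jensen's inequality, $\mathbb Ee^{\xi/8}$ and $\mathbb Ee^{\zeta/8}$ are at most $\sqrt2$.

By Bernstein's inequality, the channel averages satisfy $\bar\xi\ge1-\frac1{2n}$ and $\bar\zeta\le1+\frac1{2n}$, except with probability $4e^{-c_0k/n^2}$. Layer $l$ multiplies the squared relative distance by $\bar\zeta/\bar\xi$. So, outside an event $E$ of prior probability at most $4ne^{-c_0k/n^2}$, we have $a_n(x)\ne0$ and
$$\frac{\|a_n(x)-a_n(x')\|^2}{\|a_n(x)\|^2}\le\Big(\frac{2n+1}{2n-1}\Big)^n\rho^2\le3\rho^2,\qquad\rho=\frac{\|x-x'\|}{\|x\|}.$$
The angle between the two normalized feature vectors is at most $\pi$ times their relative distance before normalization. Outside $E$, it is therefore at most $\sqrt3\,\pi\rho$.

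Let $K_\omega$ be the divergence of $Q(W\in\cdot\mid\omega)$ from the Gaussian prior. The chain rule gives $\mathbb E_QK_\omega\le K$. For each $\omega\notin E$, apply Lem. 3.1(c) and (5) to the normalized features. Averaging over $\omega$ yields
$$|p_c(x)-p_c(x')|\le\frac{\sqrt3\,\pi\rho}{\sigma}\,\mathbb E_Q\sqrt{K_\omega/2}+Q(E)\le\frac{4\rho\sqrt K}\sigma+Q(E).$$
If $c_0k/n^2\ge2\ln4n$, then (6) gives $Q(E)\le2n^2(K+\ln2)/(c_0k)$. Otherwise the claimed bound exceeds $1$ when $C=2/c_0$. □
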